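# What Can Be Learned with Low Predictability?

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictability (Lu and Sridharan, 2026) measures how much a release helps an attacker, who has stolen part of a dataset, to predict sensitive attributes of the remaining people. For a given algorithm it is incomparable with differential privacy (DP). One might therefore hope that realistic breach models make more problems solvable. We show that they do not, once the queries are rich and the guarantee must hold for every prior. Consider any breach process, possibly data-dependent, that spares each record with probability at least $\beta$. After subsampling, an algorithm with predictability $\gamma$ has total variation instability at most $\gamma/\beta+o(1)$, and this constant is optimal.

For standard breach models this gives a dichotomy. If the sensitive queries have finite VC dimension, even publishing the dataset has vanishing predictability. Otherwise, the tasks solvable with vanishing predictability are exactly those solvable with DP. In particular, PAC learning with low predictability is characterized by the Littlestone dimension. We also determine the cost of the conversion to DP. It is governed by the uncertainty in the size of the breach, and equals $2^{\Theta(\gamma\sqrt N)}$ when $N$ records are compromised independently. For a shard of fixed size, protecting a single query already forces replicability.

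## 1 Introduction

Differential privacy protects a person from an attacker who knows every other record. This strength has a price. Some elementary problems, such as learning a threshold on the integers, have no private solution at any sample size [1].

Lu and Sridharan [16] proposed a measure built around a more realistic attacker. A random process hands the attacker part of the dataset. The *predictability* of an algorithm is the improvement that its output brings to the attacker's prediction of a sensitive query on a random uncompromised person. They showed that an algorithm can have low predictability without being private, and conversely. They also bounded predictability asymptotically for priors satisfying a Bernstein–von Mises condition.

Their separation compares the two properties on one algorithm. A designer, however, starts from a task and is free to choose the algorithm. *Is there a breach model under which low predictability lets us solve tasks that DP cannot?* The definition makes this plausible. It protects only the average unknown person, so it seems to tolerate publishing a few records, and a few records suffice to learn a threshold. *If there is no such model, how many samples can predictability save?*

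We answer both questions for guarantees that hold whatever the attacker's prior.

- **A converse for every process.** Low predictability against a rich query family forces a subsampled version of the algorithm to be replicable (Theorem 3.1). The only assumption on the process is that each record has some chance of escaping it. The bound holds at every sample size and has the optimal constant.
- **A characterization of the solvable tasks.** Under standard breach models, vanishing predictability either imposes no constraint or admits exactly the privately solvable tasks. The VC dimension of the queries decides which (Theorem 3.4). With all binary queries, a class is learnable if and only if its Littlestone dimension is finite (Theorem 3.5).
- **The cost of the conversion.** Predictability can save exponentially many samples over DP. For every exchangeable process we locate the predictability level at which a saving of about $2^k$ becomes possible. It is the total probability of the $k$ likeliest breach sizes (Section 4).
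- **A converse for one query.** For a random shard holding a fixed fraction of the data, every algorithm has predictability $O(1/N)$ on a single query. Achieving $o(1/N)$ forces the algorithm itself to be replicable, even if the query is unrelated to the task (Theorem 5.1).

### 1.1 Related Work

The only earlier implication from predictability to a DP-like notion that we know of is in [16]. It concerns the worst-case process that reveals all records but one. Kasiviswanathan and Smith [14] relate DP to Bayesian guarantees that compare outputs with and without a given person. Zero-knowledge privacy [9] asks that the output be simulable from, for example, a random sample of the other records. Distributional privacy [3] asks that independent datasets give similar outputs. These notions build simulation or indistinguishability into the definition. We have to derive it from a bound on prediction for an average person.

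Dwork and Naor [6], and Kifer and Machanavajjhala [15], use unrestricted side information or priors to rule out any utility. Our attacks are in the same spirit. Here, however, the attacker's sample makes many tasks solvable, and the problem is to determine which.

Replicability was introduced in [10, 12]. Its equivalence with DP and with total variation indistinguishability is due to [4, 10, 13], and [18] connects further stability notions. Private PAC learnability was characterized in [1, 5]. We use these results and claim no novelty for the conversions between DP and replicability. The easy direction of our characterization (Lemma 3.3) follows the simulation idea of [9].

Our proofs borrow Shamir's secret sharing [21], the soft covering argument [11], the supersample of Steinke and Zakynthinou [22], the Efron–Stein decomposition [7], and the pinning lemma [17, 19]. The hard task in Theorem 4.3 is a variant of private sampling [20].

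## 2 Predictability and Stability

Records lie in a countable set $\mathcal X$, and a dataset is $S=(x_1,\dots,x_N)$. An algorithm $A$ maps $S$ to a distribution $A(S)$ on a standard Borel space. All queries are binary, and $\mathcal Q_{\rm bin}$ is the family of all of them.

**Definition 2.1 (Breach Process).** A process $\mathcal P$ maps $S$ to a random set $T\subseteq[N]$. The attacker learns $C=(T,x_T)$. The process is *$\beta$-escaping* if $\Pr[i\notin T\mid S]\ge\beta$ for all $S$ and $i$. It is *oblivious* if the law of $T$ does not depend on $S$. It is *exchangeable* if, in addition, $T$ is uniform given its size. We write $\mathcal P_n$ for a uniformly random shard of size $n$.

Some escape condition is needed for any converse, because records that are always compromised can be published for free.

**Definition 2.2 (Predictability).** Given a prior $\mu$, draw $S\sim\mu$. Given $S$, draw $T$ and $Y\sim A(S)$ independently. Let $I$ be uniform on $[N]\setminus T$. Put
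$$\gamma_\mu=\mathbb E\,\sup_{q\in\mathcal Q}\big(\mathbb E[q(x_I)\mid C,Y]-\mathbb E[q(x_I)\mid C]\big)^2,\qquad \gamma(\mathcal P,\mathcal Q,A)=\sup_\mu\gamma_\mu .$$
The integrand is zero when $T=[N]$.

The square is the posterior expected drop in the squared loss of the Bayes predictor. The definition in [16] leaves the prior unspecified and takes a supremum over $S$ where we average. For each prior, their quantity is therefore at least $\gamma_\mu$ under squared loss. By Pinsker's inequality it is at least $2\gamma_\mu$ under log loss. So our converses apply to their definition whenever it is required for all priors. The converses also survive if the attacker does not see the positions $T$ (Appendix A.1).

**Definition 2.3 (Stability).** For an $m$-sample algorithm $B$ and independent $S,S'\sim D^m$, let
$$\mathrm{tv}_D(B)=\mathbb E\,\mathrm{TV}(B(S),B(S')),\qquad \mathrm{hel}_D(B)=\mathbb E\,h^2(B(S),B(S')),$$
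where $h^2\in[0,1]$ is the squared Hellinger distance. The algorithm is *$\rho$-replicable* if, for every $D$, its runs on $S$ and $S'$ with shared random coins disagree with probability at most $\rho$.

We have $\mathrm{hel}_D\le\mathrm{tv}_D\le\sqrt{2\,\mathrm{hel}_D}$. A $\rho$-replicable algorithm has $\mathrm{tv}_D\le\rho$. Conversely, an algorithm with $\sup_D\mathrm{tv}_D\le\rho$ has a $2\rho$-replicable implementation, and it can be made private at a logarithmic cost in samples (Lemma A.4).

**Definition 2.4 (Subsampling).** The algorithm $A^{(L)}$ receives an $N\times L$ table of records. It picks one entry from each row, uniformly and independently, and runs $A$ on these entries.

On i.i.d. data, $A^{(L)}$ has the same output distribution as $A$, and hence the same accuracy.

We measure the richness of the queries by $\sigma_K(\mathcal Q,D)$. This is the probability that $K$ independent draws from $D$ are not $K$ distinct points shattered by $\mathcal Q$. For example, $\sigma_K(\mathcal Q_{\rm bin},D)\le K^2\max_xD(x)$.

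## 3 Low Predictability Forces Stability

**Theorem 3.1 (Converse for Every Process).** *For every $N$ and $\beta,\eta\in(0,1)$ there is an integer $L=\exp\big(O(N^4+N^3\log\frac1{\beta\eta})\big)$ with the following property. For every $\beta$-escaping process $\mathcal P$, query family $\mathcal Q$, algorithm $A$ and distribution $D$,*
$$\mathrm{tv}_D\big(A^{(L)}\big)\le\frac{\gamma(\mathcal P,\mathcal Q,A)+\sigma_L(\mathcal Q,D)}{\beta}+\eta .$$
*This remains true if the supremum defining $\gamma$ is restricted to mixtures of i.i.d. priors.*

The number $L$ does not depend on the domain or on the output space. The last sentence says that it is enough to consider attackers who regard the records as independent draws from an unknown population.

The factor $1/\beta$ is optimal. Let each record escape independently with probability $\beta$. Let $A$ publish $x_1$ with probability $\rho$, and nothing otherwise. Then $\gamma(\mathcal P,\mathcal Q_{\rm bin},A)\le\beta\rho$, while $\mathrm{tv}_D(A^{(L)})\to\rho$ for uniform $D$ on growing sets.

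In the proof, the attacker's population is described by random polynomials $f_0,\dots,f_{N-1}$ with $\deg f_t\le t$. Each record encodes one evaluation of all of them. A breach of any size $t$ leaves the attacker exactly one evaluation short of knowing $f_t$. The encoding is a random table with entries drawn from $D$, so the algorithm and the process see what is essentially a sample from $D^N$.

If the output carries too much information about the uncompromised records, the attacker decodes $f_t$. This holds even if the information concerns just one record. Knowing $f_t$ then settles a query for *every* remaining person. The output must therefore carry bounded information, and subsampling dilutes what is left.

### 3.1 The Solvable Tasks

Let records be pairs $x=(z,v)\in\mathcal Z\times\mathcal V$. The task concerns $z$, and the queries in $\mathcal Q$ are functions of the sensitive attribute $v$. A *task* is a family of distributions on $\mathcal Z$, each with a set of acceptable outputs. An algorithm solves it with *failure* $\zeta$ if its output is acceptable with probability at least $1-\zeta$ whenever the records are i.i.d. with $\mathcal Z$-marginal in the family.

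For a positive result, the stolen data must say something about the whole dataset.

**Definition 3.2 (Regular Processes).** A process is *$(m,\eta)$-representative* if there is a randomized map $R$ such that, for every $S$, the law of $R(C)$ is within total variation $\eta$ of $m$ independent uniform draws from $S$. A sequence of processes, one for each $N$, is *regular* if for some $\beta>0$:

1. each process is $\beta$-escaping;
2. $\sup_S\Pr[\,|T|>(1-\beta)N\mid S]\to0$;
3. for all $m$ and $\eta>0$, the processes are eventually $(m,\eta)$-representative.

The shard $\mathcal P_n$ is $(n,0)$-representative. To see this, draw $n$ indices from $[N]$ with replacement, keep their pattern of coincidences, and fill the pattern with distinct random members of $T$. So shards with $n\to\infty$ and $n\le(1-\beta)N$ are regular.

Processes that compromise the records independently, at rates $\alpha_i(x_i)\in[\alpha,1-2\beta]$ with $\alpha>0$, are also regular. Keeping each stolen record with probability $\alpha/\alpha_i(x_i)$ produces a uniform shard of binomial size.

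**Lemma 3.3.** *Let $B$ use $m$ samples, have failure $\zeta$, and satisfy $\sup_D\mathrm{hel}_D(B)\le\rho$. Let $A$ run $B$ on $m$ draws with replacement from $S$. Then $A$ has failure at most $\zeta+m^2/N$, and $\gamma(\mathcal P,\mathcal Q_{\rm bin},A)\le4(\rho+\eta)$ for every $(m,\eta)$-representative $\mathcal P$.*

This algorithm does not need to know the process.

**Theorem 3.4 (Dichotomy).** *Fix a regular sequence of processes.*

*(a) If $\mathcal Q$ has finite VC dimension, then predictability tends to zero as $N\to\infty$, uniformly over all algorithms.*

*(b) If $\mathcal Q$ has infinite VC dimension, the following are equivalent for every task.*

- *(i) For every $\zeta>0$, for some $N$, an algorithm has failure and predictability at most $\zeta$.*
- *(ii) For every $\zeta>0$, some $\zeta$-replicable algorithm has failure at most $\zeta$.*
- *(iii) For every $\zeta>0$, for some $m$, an $m$-sample $(1,\zeta/m)$-DP algorithm has failure at most $\zeta$.*

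*The implications from (i) use only the escape condition.*

For PAC learning no separate attribute is needed.

**Theorem 3.5 (PAC Learning).** *Let $\mathcal H$ be a binary class on a countable domain. Let the records be labeled examples, and let the queries be $\mathcal Q_{\rm bin}$.*

*(a) Suppose $\mathcal H$ has infinite Littlestone dimension. Then every realizable PAC learner with error $1/32$ and failure $1/100$ has predictability greater than $\beta/400$. This holds at every sample size and under every $\beta$-escaping process.*

*(b) Suppose $\mathcal H$ has finite Littlestone dimension. Then, under any regular sequence of processes, it can be learned with arbitrarily small error, failure and predictability.*

## 4 The Cost of Converting Predictability to Privacy

Theorem 3.1 subsamples from an exponentially larger dataset. For oblivious processes, the exponent is at most the number of plausible breach sizes.

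**Theorem 4.1.** *Let $\mathcal P$ be oblivious. Let $W\subseteq\{0,\dots,N-1\}$ have $k\ge1$ elements, and put $\beta_W=\min_i\Pr[\,|T|\in W,\ i\notin T\,]$. For all $\mathcal Q$, $A$ and $D$,*
$$\beta_W\cdot\mathrm{hel}_D\big(A^{(2^{k-1})}\big)\le64\big(\gamma(\mathcal P,\mathcal Q,A)+\sigma_{N2^k}(\mathcal Q,D)\big).$$

For the rest of this section we use the setting of Section 3.1, with $\mathcal Q$ of infinite VC dimension.

**Corollary 4.2.** *Suppose a task is solved from $N$ records with failure $\zeta$ and predictability less than $\gamma$ under an oblivious process. For $\varepsilon,\delta\in(0,1]$, it has an $(\varepsilon,\delta)$-DP solution with $O(2^kN\log(2/\delta)/\varepsilon)$ samples and failure at most $2\zeta+\delta+91\sqrt{\gamma/\beta_W}$.*

The exponential cost is unavoidable. For an exchangeable process, let $\pi^*(k)$ be the total probability of the $k$ likeliest values of $|T|$.

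**Theorem 4.3 (Exponential Separation).** *Under an exchangeable process, every algorithm with at most $2^k$ outputs has predictability at most $\pi^*(k)$ against $\mathcal Q_{\rm bin}$. Moreover, there is a task that such an algorithm solves with failure $0$, for which every $m$-sample $(1,\frac1{100m})$-DP algorithm with failure at most $1/2$ has $m\ge2^k/13$.*

If $|T|\le(1-\beta)N$ always, then the $k$ likeliest sizes give $\beta_W\ge\beta\pi^*(k)$. So the two results meet, up to a factor $O(1/\beta)$ in the predictability level, for every distribution of the breach size. At level $\pi^*(k)$, some solvable task needs $\Omega(2^k)$ private samples. At a small constant times $\beta\pi^*(k)$, about $2^kN$ private samples always suffice.

**Independent Breaches.** Let each record be compromised independently with a fixed probability $\alpha\in(0,1)$. Take $W$ to be the $k$ sizes nearest $\alpha N$. Both $\beta_W$ and $\pi^*(k)$ are $\Theta(\min\{1,k/\sqrt N\})$. Hence, for $\log N/\sqrt N\ll\gamma\ll1$, the largest private sample complexity of a task solvable with predictability $\gamma$ is $2^{\Theta(\gamma\sqrt N)}$.

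**Shards of Fixed Size.** For $\mathcal P_n$ we may take $k=1$, so $A$ itself is stable. In fact, the records beyond the size of the shard are of no use to the designer.

**Theorem 4.4.** *Let $\mathcal Z$ and the output space be finite, and let $n\le N/2$. Suppose $A$ has failure $\zeta$ and $\gamma(\mathcal P_n,\mathcal Q,A)<\gamma$. Then some algorithm $B$ using only $n$ samples has failure at most $\zeta+\sqrt\gamma$ and $\sup_D\mathrm{tv}_D(B)\le2\sqrt\gamma$.*

Lemma 3.3 gives the reverse implication with the same $n$. Up to these changes in the error parameters, the smallest shard against which a task can be protected is its replicable sample complexity.

## 5 Predictability of a Single Query

By Theorem 3.4(a), a small query family calls for a finer scale. For one query and $n=\alpha N$ with $\alpha$ fixed, every algorithm has predictability $O(1/N)$, since the attacker can use the mean of the shard. A meaningful guarantee must therefore be a small multiple of $1/N$. This is the scale studied in [16].

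**Theorem 5.1.** *For every $n<N$, query $q$, algorithm $A$ and distribution $D$,*
$$\gamma(\mathcal P_n,\{q\},A)\ \ge\ \frac{\mathrm{Var}_D[q]}{32N}\,\mathrm{hel}_D(A)-2N^2\max_xD(x).$$
*Conversely, if $m\le n=\alpha N$, the algorithm of Lemma 3.3 has $\gamma(\mathcal P_n,\{q\},A)=O_\alpha\big(\rho\log(e/\rho)/N\big)$.*

The lower bound does not involve any correlation between the query and the release. In [16], an uncorrelated query is protected without noise. Theorem 5.1 shows that this relies on their assumption about the prior.

Protecting one query can even cost more than DP. Let $q$ take each value on infinitely many attributes $v$, so that $D$ can be made diffuse with $\mathrm{Var}_D[q]=1/4$. Consider estimating $d$ Boolean means to small constant average error with failure $1/100$. Replicable algorithms need $\Omega(d)$ samples [8], so predictability $c/N$ for a small constant $c$ requires $N=\Omega(d)$. The Gaussian mechanism achieves $(1,\delta)$-DP with $O(\sqrt{d\log(1/\delta)})$ samples.

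One case remains, and it does escape the limits of DP.

**Theorem 5.2.** *Let each record be compromised independently with a fixed probability $\alpha\in(0,1)$. For any single query, publishing $m\ge1$ records drawn with replacement from $S$ has predictability $O_\alpha(m/N^{3/2})$.*

The table lists the solvable tasks in each case, with $q$ as above.

| Breach | One query, $\gamma=o(1/N)$ | Infinite VC dimension, $\gamma=o(1)$ |
|---|---|---|
| Exactly $\alpha N$ records | Replicable tasks, no sample overhead | Replicable tasks, no sample overhead |
| Each record with probability $\alpha$ | All tasks solvable without privacy | Replicable tasks, overhead up to $2^{\Theta(\gamma\sqrt N)}$ |

## 6 Discussion and Conclusion

With rich queries and no restriction on the prior, a weaker breach model does not enlarge the class of solvable tasks. It can reduce the number of samples, and for exchangeable processes the possible saving is set by the uncertainty in the breach size. To go beyond private learnability, one must restrict the priors, the queries, or the attacker's computation.

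Our attacks and reductions are information-theoretic, and we do not know efficient versions. For data-dependent processes we have not found the optimal overhead. It lies between $2^{\Omega(N)}$, by Theorem 4.3 with $|T|$ uniform up to $N/2$, and $\exp(O(N^4))$.

## A Appendix

### A.1 Notation and Constructions

Since $\mathcal X^N$ is countable, the laws $A(S)$ have densities $p_S$ with respect to one common measure. For densities $p,p'$, put
$$\mathrm{TV}=\tfrac12\int|p-p'|,\qquad h^2=\tfrac12\big\|\sqrt p-\sqrt{p'}\big\|_2^2,\qquad \Delta=\tfrac12\int\frac{(p-p')^2}{p+p'} .$$
Then $h^2\le\Delta\le\min\{1,2h^2\}$, and both $\mathrm{TV}$ and $h^2$ are jointly convex. If $b$ is a fair bit and $Y\sim P_b$, Bayes' rule gives
$$\mathbb E\big(\Pr[b=1\mid Y]-\tfrac12\big)^2=\tfrac14\Delta(P_0,P_1).\tag{1}$$
We write $\bar q(\cdot)$ for the mean of $q$ over a list of records, and $\theta_q(S)$ for its mean over the records of $S$ outside $T$. Auxiliary lemmas are in Appendix A.5.

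**Coded priors.** Let $s\in\Sigma^N$ be a random word over a finite alphabet. Let $\phi:\Sigma\to\mathcal X$ be an independent table with i.i.d. entries from $D$. Set $S=(\phi(s_1),\dots,\phi(s_N))$ and draw $T,Y,I$ as usual. With $\mathcal K=(\phi,T,s_T)$, define
$$\Gamma=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(s_I\mid\mathcal K,Y),\ \mathrm{law}(s_I\mid\mathcal K)\big)^2,$$
with integrand zero when $T=[N]$.

Each fixed $\phi$ defines a prior $\mu_\phi$ on datasets. Suppose $\phi$ is injective and its image is shattered. Then $C$ is equivalent to $(T,s_T)$, and every subset of $\Sigma$ is realized by a query. So the conditional value of $\Gamma$ given $\phi$ is $\gamma_{\mu_\phi}$. For other $\phi$ it is at most $1$. Therefore
$$\Gamma\le\gamma(\mathcal P,\mathcal Q,A)+\sigma_{|\Sigma|}(\mathcal Q,D).\tag{2}$$

In the attacks for Sections 4 and 5, each symbol contains its position, so the attacker can recover $T$ from the stolen records. The proof of Theorem 3.1 is unchanged if we append $i$ to the $i$-th symbol, although the prior is then no longer an i.i.d. mixture.

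**Padding.** Let $\mathcal V_0\subseteq\mathcal V$ be a finite shattered set. An algorithm on $\mathcal Z\times\mathcal V$ gives a *padded* algorithm on $\mathcal Z$, which attaches independent uniform attributes from $\mathcal V_0$. Padding preserves the failure bound. By convexity, the padded algorithm's $\mathrm{tv}$ and $\mathrm{hel}$ under $D_0$ are at most those of the original under $D=D_0\times\mathrm{Unif}(\mathcal V_0)$.

Also, $\sigma_K(\mathcal Q,D)\le K^2/|\mathcal V_0|$. If $\mathcal Q$ has infinite VC dimension, this can be made arbitrarily small, uniformly in $D_0$.

### A.2 Proofs from Section 3

#### A.2.1 Theorem 3.1, Converse for Every Process

**Proof.** Let $r$ be the least power of two with $\xi:=2^N/r\le\beta\eta/12$, and let $\mathbb F$ be the field with $r$ elements. Let $\Omega$ be the set of tuples
$$\omega=(f_0,\dots,f_{N-1},a_1,\dots,a_N),$$
where $f_t$ is a polynomial over $\mathbb F$ of degree at most $t$ and $a_i\in\mathbb F$. Put
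$$\lambda=\log(r^2|\Omega|),\qquad\kappa=N\big(\lambda+\log(4^N/\xi)\big),\qquad L=\lceil e^\kappa/\xi^2\rceil .$$
Since $|\Omega|=r^{N(N+3)/2}$, the number $L$ has the stated order.

For $J\subseteq[N]$, let $p(y\mid x_J)$ be the mean of $p_S(y)$ when the records outside $J$ are redrawn independently from $D$. Define
$$\imath_J=\log\frac{p_S(Y)}{p(Y\mid x_J)} .$$
For $S\sim D^N$ and $Y\sim A(S)$, these numbers are almost surely finite. Call $J$ *heavy* if $\imath_J>\lambda$, and note that $[N]$ is never heavy. Let $\mathsf h$ be the probability that the breach set $T$ is heavy when $S\sim D^N$.

**Step 1: heavy breaches are rare.** We show that
$$\mathsf h\le\gamma(\mathcal P,\mathcal Q,A)+\sigma_L(\mathcal Q,D)+10\xi.\tag{3}$$
Use the coded prior with $\omega$ uniform on $\Omega$ and
$$s_i(\omega)=\big(a_i,f_0(a_i),\dots,f_{N-1}(a_i)\big)\in\Sigma=\mathbb F^{N+1}.$$
Here $|\Sigma|\le L$. Given $\phi$ and the polynomials, the records are i.i.d., so each $\mu_\phi$ is an i.i.d. mixture. Write $S(\omega)$ for the dataset that $\omega$ encodes.

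Let $\Omega^*$ be the set of tuples whose $a_i$ are distinct. Then $\Pr[\omega\notin\Omega^*]\le\binom N2/r\le\xi$. Given any $\omega\in\Omega^*$, we have $S\sim D^N$. Consider the event
$$H=\{\omega\in\Omega^*,\ T\text{ is heavy},\ \mathcal P(T\mid S)\ge1/r\}.$$
The last condition fails with probability at most $2^N/r=\xi$. Hence $\Pr[H]\ge\mathsf h-2\xi$.

Suppose $t=|T|<N$. A *candidate* is a polynomial $g$ of degree at most $t$ with $g(a_i)=f_t(a_i)$ for all $i\in T$. The set of candidates is determined by $(T,s_T)$. Let
$$Q_g=\{(a,u_0,\dots,u_{N-1})\in\Sigma:u_t=g(a)\}.$$
Take a candidate $g$ and a tuple $\omega'$ with $s_T(\omega')=s_T(\omega)$. We use two facts.

- (F1) If $f'_t=g$, then all symbols of $\omega'$ lie in $Q_g$.
- (F2) If $f'_t\ne g$ and $\omega'\in\Omega^*$, then no symbol of $\omega'$ outside $T$ lies in $Q_g$. Indeed, the nonzero polynomial $f'_t-g$ already has the $t$ roots $a_i$, $i\in T$.

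Define
$$\mathsf{before}=\max_{g\text{ candidate}}\Pr[s_I\in Q_g\mid\mathcal K],\qquad \mathsf{after}=\Pr[s_I\in Q_g\mid\mathcal K,Y]\,\big|_{g=f_t},$$
and set $\mathsf{before}=0$ when $T=[N]$. The total variation distance in $\Gamma$ is at least $\mathsf{after}-\mathsf{before}$. Since $x^2\ge2x-1$,
$$\Gamma\ge\Pr[H]-2\,\mathbb E[\mathsf{before}]-2\,\mathbb E[(1-\mathsf{after})\mathbf 1_H].\tag{4}$$

*Before the release.* By (F2),
$$\mathsf{before}\le\Pr[\omega\notin\Omega^*\mid\mathcal K]+\max_g\Pr[\omega\in\Omega^*,f_t=g\mid\mathcal K].$$
Given $\phi$, the mean of the second term is
$$\sum_{J\ne[N]}\sum_{c}\max_g\Pr\big[T=J,\ s_J=c,\ \omega\in\Omega^*,\ f_{|J|}=g\ \big|\ \phi\big].$$
Only words $c$ with distinct evaluation points contribute. For such a word, $f_{|J|}$ given $s_J=c$ is uniform on $r$ polynomials. Dropping the events $T=J$ and $\omega\in\Omega^*$ bounds the sum by $\sum_J\sum_c\Pr[s_J=c]/r\le\xi$. So $\mathbb E[\mathsf{before}]\le2\xi$.

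*After the release.* Let $\Pi$ be the posterior of $\omega$ given $(\mathcal K,Y)$. It is supported on the tuples $\omega'$ with $s_T(\omega')=s_T$. There it is proportional to $\mathcal P(T\mid S(\omega'))\,p_{S(\omega')}(Y)$. Call such a tuple a *rival* if $\omega'\in\Omega^*$ and $f'_t\ne f_t$. The normalizing constant is at least the weight of the true $\omega$, so (F1) gives
$$1-\mathsf{after}\le\Pi(\Omega\setminus\Omega^*)+\sum_{\omega'\text{ rival}}\frac{p_{S(\omega')}(Y)}{\mathcal P(T\mid S)\,p_S(Y)} .$$
The first term has mean at most $\xi$.

For the second, condition on $(\omega,S,T,Y)$, which determines $H$ and the set of rivals. The entries of $\phi$ away from the symbols of $\omega$ are still i.i.d. from $D$. By (F1) and (F2) with $g=f_t$, the symbols of a rival outside $T$ differ from all symbols of $\omega$. They also differ from each other. Hence the conditional mean of $p_{S(\omega')}(Y)$ is $p(Y\mid x_T)$. On $H$, the sum therefore has conditional mean at most $|\Omega|\,re^{-\lambda}=1/r\le\xi$.

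Thus $\mathbb E[(1-\mathsf{after})\mathbf 1_H]\le2\xi$. Now (4) gives $\Gamma\ge\mathsf h-10\xi$, and (2) gives (3).

**Step 2: the total information is bounded.** From now on $S\sim D^N$. Fix $J,J'\subseteq[N]$. Given $x_{J\cap J'}$, the variables $p(y\mid x_J)$ and $p(y\mid x_{J'})$ are independent, and each has mean $p(y\mid x_{J\cap J'})$. Therefore, with $0/0=0$,
$$\mathbb E\,e^{\imath_{J\cap J'}-\imath_J-\imath_{J'}}\le\int\mathbb E\,\frac{p(y\mid x_J)\,p(y\mid x_{J'})}{p(y\mid x_{J\cap J'})}\,dy=1 .$$
By Markov's inequality and a union bound, with probability at least $1-\xi$,
$$\imath_{J\cap J'}\le\imath_J+\imath_{J'}+\log(4^N/\xi)\quad\text{for all }J,J'.\tag{5}$$

By Markov's inequality again, $\Pr[T\text{ is heavy}\mid S,Y]<\beta$ with probability at least $1-\mathsf h/\beta$. But $\Pr[i\notin T\mid S,Y]\ge\beta$ for every $i$. So on this event each $i$ is avoided by some set $J_i$ that is not heavy. The intersection of $J_1,\dots,J_N$ is empty, and applying (5) repeatedly gives $\imath_\emptyset\le\kappa$. Hence
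$$\Pr[\imath_\emptyset>\kappa]\le\mathsf h/\beta+\xi .\tag{6}$$

**Step 3: subsampling.** Let $p=\mathbb E\,p_S$. Split $p_S=g_S+b_S$, where $g_S=p_S\mathbf 1[p_S\le e^\kappa p]$. Then
$$\mathbb E\int b_S=\Pr[\imath_\emptyset>\kappa],\qquad \mathbb E\,g_S(y)^2\le e^\kappa p(y)^2 .$$
Consider the algorithm that runs $A$ on a uniformly random column of its table. Its output density is $\bar g+\bar b$, where the bars denote averages over the $L$ columns. For two independent tables,
$$\tfrac12\,\mathbb E\int|\bar g-\bar g'|\le\tfrac12\int\sqrt{2e^\kappa p^2/L}\le\xi,\qquad \tfrac12\,\mathbb E\int|\bar b-\bar b'|\le\Pr[\imath_\emptyset>\kappa].$$
By Lemma A.1 with $U=[N]$, the sum of these two bounds also bounds $\mathrm{tv}_D(A^{(L)})$. With (3) and (6),
$$\mathrm{tv}_D(A^{(L)})\le\frac{\gamma(\mathcal P,\mathcal Q,A)+\sigma_L(\mathcal Q,D)+10\xi}\beta+2\xi .$$
The choice of $\xi$ completes the proof. ∎

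#### A.2.2 Lemma 3.3

**Proof.** The $m$ sampled indices are distinct except with probability $m^2/N$. This gives the failure bound.

Fix a prior and let $S'$ be as in Lemma A.3. Let $M(C)$ be the law, given $C$, of the output of $B$ on $R(C)$. Given $C$, the vectors $\sqrt{p_S}$ and $\sqrt{p_{S'}}$ are i.i.d. So their mean squared distance is at most twice the mean squared distance from $\sqrt{p_S}$ to any fixed vector. Thus
$$\mathbb E\,\Delta(A(S),A(S'))\le2\,\mathbb E\,h^2(A(S),A(S'))\le4\,\mathbb E\,h^2(A(S),M(C))\le4(\rho+\eta).\tag{7}$$
For the last step, fix $S$. The law $A(S)$ is the mixture of $B(Z)$ over $Z\sim\mathrm{Unif}(S)^m$. By convexity, the mean of $h^2(A(S),M(C))$ is at most $\mathbb E\,h^2(B(Z),B(Z'))$, where $Z'=R(C)$ is independent of $Z$. This is at most $\mathrm{hel}_{\mathrm{Unif}(S)}(B)+\eta$.

Lemma A.3 and (7) give the claim. ∎

#### A.2.3 Theorem 3.4, Dichotomy

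**Proof.** (a) Let $S'$ be as in Lemma A.3. Since $S$ and $S'$ agree on $T$,
$$\theta_q(S)-\theta_q(S')=\frac N{N-|T|}\big(\bar q(S)-\bar q(S')\big).$$
The pairs $(S,R(C))$ and $(S',R(C))$ have the same law. Lemma A.3 with $\Delta\le1$ therefore gives
$$\gamma_\mu\le\Pr[\,|T|>(1-\beta)N]+4\beta^{-2}\,\mathbb E\sup_q\big(\bar q(S)-\bar q(R(C))\big)^2 .$$
By the Vapnik–Chervonenkis theorem, the last expectation is at most $\eta$ plus a term that tends to zero as $m\to\infty$, uniformly in $S$. Let $N\to\infty$, and then $m\to\infty$ and $\eta\to0$.

(b) Assume (i). Apply Theorem 3.1 and pad $A^{(L)}$ with a large shattered set. This gives algorithms on $\mathcal Z$ whose failure and $\sup_D\mathrm{tv}_D$ are arbitrarily small. Lemma A.4 then gives (ii).

The same lemma shows that (ii) implies (iii), because $\delta\log(1/\delta)\to0$. Finally, (iii) implies (i) by Lemma A.5 followed by Lemma 3.3. ∎

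#### A.2.4 Theorem 3.5, PAC Learning

**Proof.** (a) Suppose a learner $A$ has predictability at most $\beta/400$. Take $L$ from Theorem 3.1 with $\eta=1/800$, and an integer $K\ge800L^2/\beta$.

Let $M$ be arbitrary. By Theorem A.6(a), there are $MK$ ordered points on which $\mathcal H$ realizes every threshold. Divide them into $M$ consecutive blocks of size $K$. Define a learner $B$ for thresholds on $[M]$ as follows. It replaces each of its $NL$ examples by a uniform point of the corresponding block, keeping the label. It runs $A^{(L)}$, and labels each block by the majority vote of the resulting hypothesis.

The induced distribution $D$ is realizable by $\mathcal H$, and majority voting at most doubles the error. So $B$ has error $1/16$ with failure $1/100$. Since $\max_xD(x)\le1/K$, we have $\sigma_L(\mathcal Q_{\rm bin},D)\le\beta/800$. Theorem 3.1, convexity and data processing give $\mathrm{tv}_{D_0}(B)\le1/200$ for every realizable $D_0$ on $[M]$.

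Lemma A.4 now gives a $(0.1,\delta)$-DP learner with $m=O(NL\log(2/\delta))$ samples and failure at most $0.06+\delta$. For small enough $\delta$, chosen independently of $M$, it meets the hypotheses of Theorem A.6(b). Hence $m=\Omega(\log^*M)$ for all $M$, which is a contradiction.

(b) Theorem A.6(c) gives $(1,\delta)$-DP learners with $m\delta$ arbitrarily small. Apply Lemma A.5 and then Lemma 3.3. ∎

### A.3 Proofs from Section 4

#### A.3.1 Theorem 4.1 and Corollary 4.2, Oblivious Processes

**Proof.** For $t\in W$ and $i\in[N]$, draw independent uniform vectors $c_{t,i}\in\mathbb F_2^{t+1}$. These are public. For each value of them, use the coded prior with independent uniform secrets $f_t\in\mathbb F_2^{t+1}$ and symbols
$$s_i=\big(i,(\langle c_{t,i},f_t\rangle)_{t\in W}\big)\in\Sigma=[N]\times\mathbb F_2^W .$$
Inequality (2) holds for each value of the public vectors, so it holds for $\Gamma$ averaged over them.

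Suppose $t=|T|\in W$. Let $E$ be the event that $(c_{t,i})_{i\in T}$ are linearly independent. Given $T$, it has probability at least $1-\sum_{j<t}2^{j-t-1}\ge1/2$.

On $E$, the word $s_T$ leaves exactly two values $f^0,f^1$ for $f_t$. Order them lexicographically and write $f_t=f^b$. Since the process is oblivious, given $\mathcal K$ the bit $b$ is fair and independent of the other secrets. Let
$$U=\{j:\langle c_{t,j},f^0+f^1\rangle=1\}.$$
The vector $f^0+f^1$ is the unique nonzero vector orthogonal to $(c_{t,i})_{i\in T}$. So, given $T$ and $E$, the set $U$ is a uniformly random subset of $[N]\setminus T$.

Let $P_b$ be the law of $Y$ given $\mathcal K$ and $b$. Consider the set of symbols $(j,u)$ with $j\in U$ and $u_t=\langle c_{t,j},f^1\rangle$. It contains $s_I$ exactly when $I\in U$ and $b=1$. By (1), the contribution to $\Gamma$ given $\mathcal K$ is at least
$$\frac14\Big(\frac{|U|}{N-t}\Big)^2h^2(P_0,P_1).$$

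Now fix the public vectors, $T$ and $s_T$. All of these are independent of $\phi$. For $b\in\{0,1\}$, define an $N\times2^{k-1}$ table $G^b$. Its $j$-th row lists the values $\phi(j,u)$ with $u_t=\langle c_{t,j},f^b\rangle$, indexed by the other $k-1$ bits of $u$. The two tables share their rows outside $U$ and use disjoint entries of $\phi$ inside $U$. So $(G^0,G^1)$ has the law of $(G,G^U)$ in Lemma A.1.

Moreover, $P_b=A_\nu(G^b)$, where $\nu$ is the conditional law of the other bits of the $N$ symbols. This $\nu$ depends on neither $b$ nor $\phi$. Let $w_J$ be the weights of Lemma A.2 for $A^{(2^{k-1})}$, with the rows as coordinates. Lemmas A.1 and A.2 give
$$\mathbb E_\phi\,h^2(P_0,P_1)\ge\sum_{J:\,J\cap U\ne\emptyset}w_J .$$
Consequently,
$$\Gamma\ge\frac14\sum_{J\ne\emptyset}w_J\ \mathbb E\Big[\mathbf 1\{|T|\in W,\ E,\ J\cap U\neq\emptyset\}\Big(\frac{|U|}{N-|T|}\Big)^2\Big].$$

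Fix $J$ and any $i\in J$. The event $\{|T|\in W,\ E,\ i\in U\}$ has probability at least $\beta_W/4$. Given this event, $|U|/(N-|T|)$ has mean at least $1/2$, so its square has mean at least $1/4$. Each expectation above is thus at least $\beta_W/16$. Since $\sum_{J\ne\emptyset}w_J=\mathrm{hel}_D(A^{(2^{k-1})})$, the theorem follows from (2).

For the corollary, pad $A^{(2^{k-1})}$ with a large enough shattered set. The result satisfies $\sup_D\mathrm{tv}_D\le\sqrt{128\gamma/\beta_W}$. Apply Lemma A.4, and note that $8\sqrt{128}<91$. ∎

#### A.3.2 Theorem 4.3, Exponential Separation

**Proof.** Fix a prior, and let $g_t\in[0,1]$ be the value of $\gamma_\mu$ under $\mathcal P_t$. List the pairs $(i,x_i)$ in uniformly random order as $X_1,\dots,X_N$. Pinsker's inequality gives
$$g_t\le\tfrac12\,\mathrm{MI}(X_{t+1};Y\mid X_1,\dots,X_t).$$
By the chain rule, $\sum_{t<N}g_t$ is at most half the entropy of $Y$, and so at most $k$. Since each $g_t\le1$, we get $\gamma_\mu=\sum_{t<N}\Pr[|T|=t]\,g_t\le\pi^*(k)$.

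For the second claim, let $M=2^k$ and $\mathcal Z=[M]$. The task is to output a point in the support of the distribution. Publishing $z_1$ always succeeds.

Consider a $(1,\delta)$-DP algorithm with $m$ samples, where $\delta=1/(100m)$. Draw $u_1,\dots,u_{2m}$ independently and uniformly from $[M]$. Let each sample be $u_j$ for an independent uniform index $j$, and let $n_j$ count the uses of $j$. Overwriting those $n_j$ samples with a fixed value makes the output independent of $u_j$. Group privacy then gives
$$\Pr[Y=u_j]\le\mathbb E\big[e^{n_j}(1/M+n_j\delta)\big].$$
Since $n_j\sim\mathrm{Bin}(m,\frac1{2m})$, we have $\mathbb E\,e^{n_j}\le e$ and $\mathbb E\,n_je^{n_j}\le e^2/2$. Summing over $j$, the success probability is at most $2em/M+e^2/100$. If this is at least $1/2$, then $m\ge M/13$. ∎

#### A.3.3 Theorem 4.4, Shards of Fixed Size

**Proof.** Identify $\mathcal Z^N$ with a subset of a finite field $\mathbb F$ that has distinct elements $a_1,\dots,a_N$. Let $\phi:[N]\times\mathbb F\to\mathcal V_0$ be a uniformly random map. Choose the finite shattered set $\mathcal V_0$ so large that $\phi$ fails to be injective with probability at most $\gamma-\gamma(\mathcal P_n,\mathcal Q,A)$. Let $\bar A$ be $A$ padded with $\mathcal V_0$.

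Take any prior on $z\in\mathcal Z^N$. Let $f$ be a polynomial of degree at most $n$ whose coefficient of degree $n$ is $z$ and whose other coefficients are independent and uniform. Set $s_i=(i,f(a_i))$ and $x_i=(z_i,\phi(s_i))$. Put $\mathcal K=(\phi,T,s_T,z_T)$.

The word $s_T$ and any further symbol determine $z$. So when $\phi$ is injective, every event about $z$ equals $\{q(x_I)=1\}$ for some query $q$ chosen from $\mathcal K$. By the choice of $\mathcal V_0$ and Jensen's inequality,
$$\sqrt\gamma\ \ge\ \mathbb E\,\mathrm{TV}\big(\mathrm{law}(z\mid\mathcal K,Y),\mathrm{law}(z\mid\mathcal K)\big)=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Y\mid\mathcal K,z),\mathrm{law}(Y\mid\mathcal K)\big).$$
The equality holds because both sides are the mean distance between the conditional joint law of $(z,Y)$ and the product of its marginals.

Given $T$, the pair $(\phi,s_T)$ is independent of $z$. Average over this pair in the last expression. The first law becomes $\bar A(z)$. The second becomes a law $M(T,z_T)$ that depends only on $(T,z_T)$. By convexity,
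$$\mathbb E_{z,T}\,\mathrm{TV}\big(\bar A(z),M(T,z_T)\big)\le\sqrt\gamma .$$
The left side is linear in the prior. It is convex and continuous in $M$, which ranges over a compact convex set. By the minimax theorem, a single $M$ satisfies $\mathbb E_T\,\mathrm{TV}(\bar A(z),M(T,z_T))\le\sqrt\gamma$ for every $z$.

Let $B$ place its $n$ samples, in order, at a uniformly random set $T$ of positions and output a draw from $M$. On i.i.d. data its output law is within $\sqrt\gamma$ of that of $\bar A$. This gives the failure bound.

For stability, let $z\sim D^N$ and let $T,T'$ be uniformly random disjoint $n$-sets. Then $z_T$ and $z_{T'}$ are independent samples from $D^n$, and they are independent of $(T,T')$. Convexity and the triangle inequality through $\bar A(z)$ give
$$\mathrm{tv}_D(B)\le\mathbb E\,\mathrm{TV}\big(M(T,z_T),M(T',z_{T'})\big)\le2\sqrt\gamma.\qquad∎$$

### A.4 Proofs from Section 5

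#### A.4.1 Theorem 5.1, One Query and a Fixed Shard

**Proof.** Use the construction of Appendix A.3.1 with $W=\{n\}$. The tables $G^0,G^1$ are now datasets, and $P_b=A(G^b)$. Let
$$\Gamma_q=\mathbb E\big(\mathbb E[q(x_I)\mid\mathcal K,Y]-\mathbb E[q(x_I)\mid\mathcal K]\big)^2 .$$
The table $\phi$ has $2N$ entries, so it is injective except with probability $2N^2\max_xD(x)$. The argument for (2) gives
$$\Gamma_q\le\gamma(\mathcal P_n,\{q\},A)+2N^2\max_xD(x).$$

Put $Z_b=\sum_{j\in U}q(G^b_j)$. On $E$, by (1), the contribution to $\Gamma_q$ given $\mathcal K$ is at least
$$\frac{(Z_1-Z_0)^2}{4(N-n)^2}\,h^2\big(A(G^0),A(G^1)\big).$$
Condition on $U$ and on the common records outside $U$. The pairs $(Z_b,\sqrt{p_{G^b}})$ are then i.i.d. Center them and call the results $(Z,\psi)$ and $(Z',\psi')$. Expanding the product gives
$$\mathbb E\big[(Z-Z')^2\|\psi-\psi'\|^2\big]=2\,\mathbb E\big[Z^2\|\psi\|^2\big]+2\,\mathbb EZ^2\,\mathbb E\|\psi\|^2+4\,\|\mathbb E[Z\psi]\|^2\ \ge\ \mathbb EZ^2\cdot\mathbb E\|\psi-\psi'\|^2 .$$
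Here $\mathbb EZ^2=|U|\,\mathrm{Var}_D[q]$. By Lemma A.2,
$$\Gamma_q\ge\frac{\mathrm{Var}_D[q]}{4(N-n)^2}\sum_{J\ne\emptyset}w_J\ \mathbb E\big[\,|U|\,\mathbf 1\{E,\ J\cap U\ne\emptyset\}\big].$$
For $i\in J$, the event $\{E,\ i\in U\}$ has probability at least $(N-n)/(4N)$. Given it, $|U|$ has mean at least $(N-n)/2$. This proves the lower bound.

For the upper bound, let $X=(\theta_q(S)-\theta_q(S'))^2$, with $S'$ as in Lemma A.3. We have
$$\theta_q(S)-\bar q(x_T)=\frac{\bar q(S)-\bar q(x_T)}{1-\alpha},$$
and $\theta_q(S')-\bar q(x_T)$ has the same law. Hoeffding's inequality for sampling without replacement gives $\Pr[X>u]\le4e^{-cNu}$, with $c=c(\alpha)>0$. By Lemma A.3 and (7), for every $u>0$,
$$\gamma_\mu\le u\,\mathbb E\,\Delta(A(S),A(S'))+\mathbb E(X-u)_+\le4\rho u+\frac{4e^{-cNu}}{cN}.$$
Take $u=\log(e/\rho)/(cN)$. ∎

#### A.4.2 Theorem 5.2, One Query and Independent Breaches

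**Proof.** Fix a prior. Let $r_t$ be the Bayes squared risk for $\bar q(S)$ given a uniform shard of size $\min\{t,N\}$. This sequence is nonincreasing. Also $r_t\le1/(4t)$, by comparison with the mean of the shard.

Given $|T|=t$, the pair $(C,Y)$ can be generated from a uniform shard of size $\min\{t+m,N\}$. So its Bayes risk is at least $r_{t+m}$. Given $C$, the quantity $\theta_q(S)$ is an affine function of $\bar q(S)$ with slope $N/(N-t)$. Hence the gain given $|T|=t$ is at most
$$\Big(\frac N{N-t}\Big)^2(r_t-r_{t+m}).$$

Sizes outside $[\alpha N/2,(1+\alpha)N/2]$ have total probability $e^{-\Omega(N)}$. Each size in this range has probability $O(N^{-1/2})$. Over the range, the differences $r_t-r_{t+m}$ sum to at most $m\,r_{\lceil\alpha N/2\rceil}=O(m/N)$. Multiplying gives the claim. ∎

### A.5 Helpful Theorems

For an array $G$ of independent rows, $G^U$ denotes $G$ with the rows in $U$ redrawn independently.

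**Lemma A.1 (Symmetrization).** *Let $G$ be an $N\times L$ table of i.i.d. records. For a law $\nu$ on $[L]^N$, put $A_\nu(G)=\sum_j\nu(j)\,A(G_{1,j_1},\dots,G_{N,j_N})$. For $d\in\{\mathrm{TV},h^2\}$ and every $U\subseteq[N]$,*
$$\mathbb E\,d\big(A^{(L)}(G),A^{(L)}(G^U)\big)\le\mathbb E\,d\big(A_\nu(G),A_\nu(G^U)\big).$$

**Proof.** Permute the entries of each row, using the same permutation in both tables. This preserves the law of $(G,G^U)$. Averaging over independent uniform permutations turns $A_\nu$ into $A^{(L)}$. Now use the joint convexity of $d$. ∎

**Lemma A.2 (Efron–Stein Decomposition [7]).** *Let $B$ be an algorithm whose input $G$ has independent coordinates. There are weights $w_J\ge0$, indexed by sets of coordinates, such that for every $U$,*
$$\mathbb E\,h^2(B(G),B(G^U))=\sum_{J:\,J\cap U\ne\emptyset}w_J.$$

**Proof.** Let $\psi(G)\in L^2$ be the square root of the output density, with orthogonal decomposition $\sum_J\psi_J(G_J)$. Then $\mathbb E\langle\psi(G),\psi(G^U)\rangle=\sum_{J\cap U=\emptyset}\mathbb E\|\psi_J\|^2$. Take $w_J=\mathbb E\|\psi_J\|^2$. ∎

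**Lemma A.3.** *Fix a prior $\mu$. Given $C$, let $S'$ be an independent draw from the posterior of $S$. Then*
$$\gamma_\mu\le\mathbb E\Big[\sup_{q\in\mathcal Q}\big(\theta_q(S)-\theta_q(S')\big)^2\,\Delta\big(A(S),A(S')\big)\Big].$$

**Proof.** Condition on $C$ throughout, and let $\bar p=\mathbb E\,p_S$. Bayes' rule gives
$$\mathbb E[\theta_q(S)\mid Y=y]-\mathbb E\,\theta_q(S)=\frac{\mathbb E\big[(\theta_q(S)-\theta_q(S'))(p_S(y)-p_{S'}(y))\big]}{2\bar p(y)} .$$
By Cauchy–Schwarz with weight $p_S(y)+p_{S'}(y)$, the square of this is at most
$$\frac1{2\bar p(y)}\,\mathbb E\Big[\sup_{q}\big(\theta_q(S)-\theta_q(S')\big)^2\,\frac{(p_S(y)-p_{S'}(y))^2}{p_S(y)+p_{S'}(y)}\Big].$$
Multiply by $\bar p(y)$ and integrate over $y$. ∎

The next two lemmas are versions of known conversions [4, 10, 13]. We prove them in the form that we use.

**Lemma A.4 (Stability to Privacy).** *Let $B$ use $m$ samples, have failure $\zeta$, and satisfy $\mathrm{tv}_D(B)\le\rho$ on a family of distributions. Then $B$ has an implementation that is $2\rho$-replicable on this family. For $\varepsilon,\delta\in(0,1]$, there is an $(\varepsilon,\delta)$-DP algorithm with $O(m\log(2/\delta)/\varepsilon)$ samples and failure at most $8\rho+2\zeta+\delta$ on this family.*

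**Proof.** Any countable family of laws on a standard Borel space has a coupling in which each pair disagrees with probability at most twice its total variation distance [2]. Use such a coupling $(Y_S)_S$ of the laws $B(S)$ as the random coins. This proves the first claim.

Given the coins, let $1-u$ be the largest point mass of $Y_S$ under $S\sim D^m$. Two runs disagree with conditional probability at least $u$, so $\mathbb Eu\le2\rho$. Hence, except with probability $8\rho+\frac43\zeta$ over the coins, some acceptable output has mass at least $3/4$.

Run $B$ with the same coins on $\ell=O(\log(2/\delta)/\varepsilon)$ disjoint blocks. Release the most frequent output if its count plus $\mathrm{Lap}(1/\varepsilon)$ exceeds $0.6\ell$, and release $\perp$ otherwise. For a large enough constant in $\ell$, an output of mass at least $3/4$ is released with probability at least $1-\delta$.

The top count has sensitivity $1$, so the Laplace noise handles neighboring inputs with the same winner. If their winners differ, both top counts are at most $\ell/2+1$. Both runs then return $\perp$ except with probability $\delta$. ∎

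**Lemma A.5 (Privacy to Stability).** *If $B$ is an $m$-sample $(1,\delta)$-DP algorithm and $L\ge2$, then $\mathrm{hel}_D(B^{(L)})\le e^2m/L+2m\delta$ for every $D$.*

**Proof.** Changing one entry of the table changes the output density from $(1-\frac1L)p+\frac1Lg$ to $(1-\frac1L)p+\frac1Lg'$. Here $p$ is the density given that the entry is not selected. Privacy and convexity give $\int(g-ep)_+\le\delta$, and likewise for $g'$.

Write $|g-g'|=d_1+d_2$ with $d_1=\min\{|g-g'|,ep\}$, so that $\int d_2\le2\delta$. The sum of the two output densities is at least $\max\{p,d_2/L\}$. Therefore
$$h^2\le\Delta\le\frac1{L^2}\int\frac{d_1^2+d_2^2}{\max\{p,d_2/L\}}\le\frac{e^2}{L^2}+\frac{2\delta}L .$$
Apply Lemma A.2 with the $mL$ entries as coordinates. It shows that $\mathrm{hel}_D(B^{(L)})$ is at most the sum of this bound over the entries. ∎

**Theorem A.6 (Known Results on PAC Learning).**

*(a) (Shelah; see [1, Theorem 3].) If $\mathcal H$ has infinite Littlestone dimension, then for every $M$ there are points $z_1,\dots,z_M$ and hypotheses $h_1,\dots,h_M\in\mathcal H$ with $h_i(z_j)=1$ if and only if $i\le j$.*

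*(b) ([1, Theorem 1].) There is $c>0$ such that every $m$-sample $(0.1,\ c/(m^2\log m))$-DP learner for thresholds on $[M]$, with error and failure at most $1/16$, has $m=\Omega(\log^*M)$.*

*(c) ([5, Theorem 1].) A class of Littlestone dimension $d<\infty$ has an $(\varepsilon,\delta)$-DP realizable learner with error $a$, failure $\zeta$, and $O_d\big(\log(1/(\zeta\delta))/(a\varepsilon)\big)$ samples.*
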